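\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\DeclareMathOperator{\Avg}{Avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\MR}{\mathbf{R}}
\newcommand{\MT}{\mathbf{T}}
\newcommand{\ME}{\mathbf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Spacing Errors in Symmetric Linear Flocks with Distinct Agents:\\ the Best, Random and Worst Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the order of the agents in a one-dimensional flock affects the largest spacing error between neighbors after the leader changes its velocity by one unit. The couplings are linear and nearest neighbor, each agent weighs its two neighbors equally, and the tail is free. Each of the $N$ agents has its own position weight and its own damping weight, taken from a fixed compact interval of positive numbers.

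Every collection of agents can be ordered so that the error is bounded independently of $N$. If the position weights are independent, identically distributed and not constant, and the agents are left in the order drawn, then the error is asymptotic in probability to $\frac{2}{\pi c_1}\log\log N$, where $c_1$ is the signal velocity. In the worst order of the same agents it is almost surely asymptotic to $\frac{1}{\pi c_*}\log N$, where $c_*$ is the signal velocity of the slowest type of agent. The starting point is a formula that gives every spacing error at every time, up to a bounded term, without reference to the damping weights.
\end{abstract}

\section{Introduction}

A row of masses joined by springs and dampers is a classical model for a crystal, a railway train or a line of cars. In the traffic setting the forces are feedback laws, and each car responds to the relative positions and velocities of its neighbors. When the first car changes speed, a wave runs back and forth along the line. Two cars collide if this wave closes the gap between them.

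For identical agents, Cantos and Veerman \cite{CV} described the motion of the tail, subject to some conjectures. Yamamoto and Smith \cite{YS} and Pates and Yamamoto \cite{PY} bounded the frequency response of a single gap to a displacement of the leader, uniformly in the length of the chain. Herman, Knorn and Ahl\'en \cite{HKA} proved energy bounds that allow distinct agents. They also observed in simulations of identical agents with symmetric position couplings that the largest spacing error after a velocity step stays bounded as the flock grows. Hao and Barooah \cite{HB} found that, with symmetric couplings, the stability margin decays like $N^{-2}$ whether or not the agents are identical.

Lyons and Veerman \cite{LV} considered flocks in which all agents are distinct. Their symmetric model is
\begin{equation}\label{eq:model}
\ddot z_k=-g_x^{(k)}\Big(z_k-\frac{z_{k-1}+z_{k+1}}2\Big)
-g_v^{(k)}\Big(\dot z_k-\frac{\dot z_{k-1}+\dot z_{k+1}}2\Big),
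\qquad k=1,\dots,N,
\end{equation}
where $z_k$ is the displacement of agent $k$. The position and velocity matrices of this system need not commute. From a periodic version they derived the signal velocity $(2\Avg(1/g_x^{(k)}))^{-1/2}$, and they applied it to a long convoy of trucks. This velocity does not depend on the order of the agents. Their simulations nevertheless distinguish weights drawn at random from weights arranged in a ramp.

This suggests the following question. Given $N$ distinct trucks, how does the room needed between neighbors depend on the order in which they are lined up?

To be specific, we start the followers at rest, let the leader move by $z_0(t)=t$ for $t\ge0$, and leave the tail free by setting $z_{N+1}=z_N$. Throughout the paper we assume
\begin{equation}\label{eq:ab}
0<a\le g_x^{(k)},\,g_v^{(k)}\le b .
\end{equation}
The spacing errors are $w_k=z_{k-1}-z_k$. We measure the largest stretch and the largest compression by
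\[
M^{\pm}=\sup_{t\ge0}\ \max_{1\le k\le N}\ \pm w_k(t),\qquad M=\max(M^+,M^-).
\]
Suppose the $g_x^{(k)}$ are independent copies of a non-constant random variable $g_x$, whose support has smallest point $g_*$. The damping weights are arbitrary subject to \eqref{eq:ab}. Put
\begin{equation}\label{eq:speeds}
c_1=\big(2\,\E(1/g_x)\big)^{-1/2},\qquad c_*=(g_*/2)^{1/2}.
\end{equation}
We prove that, as $N\to\infty$,
\begin{align*}
M^\pm&=O(1)&&\text{in the best order},\\
M^\pm&\sim\frac{2}{\pi c_1}\log\log N&&\text{in the order drawn, in probability},\\
M^\pm&\sim\frac{1}{\pi c_*}\log N&&\text{in the worst order, almost surely}.
\end{align*}
The first statement holds for every collection of agents satisfying \eqref{eq:ab}. The constants in the other two do not tend to zero with the spread of the weights. So the boundedness seen for identical agents is lost under arbitrarily small random differences between them, and it is restored by reordering.

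The closest earlier work we know concerns \emph{undamped} chains of \emph{equal} masses. Kurchanov, Myshkis and Filimonov \cite{KMF} used Kronecker's theorem to show that, for suitable $N$, the largest coupling force in such a train grows like $\log N$. Malyshev and Muzychka \cite{MM} obtained a related logarithm for a molecular chain. In those chains one may wait arbitrarily long for the modes to come into phase. Here the damping allows a mode of frequency $\omega$ only a time of order $\omega^{-2}$. The problem is to find how many modes can be brought into phase in the time allowed. The orders we exhibit align about $\log N$ modes in the random case and about $\sqrt N$ in the worst case.

In Section \ref{sec:spacing} we remove the damping from the problem, at the cost of a bounded error (Theorem \ref{thm:reduction}). In Section \ref{sec:balanced} we bound $M$ for an arbitrary order (Theorem \ref{thm:upper}) and give an order for which it is bounded. In Section \ref{sec:worst} we construct the worst order (Theorem \ref{thm:worst}). Section \ref{sec:modes} expands the low modes of a random flock, and Section \ref{sec:random} proves the $\log\log N$ law (Theorem \ref{thm:random}). We return to the trucks in Section \ref{sec:trucks}. Three of our tools are standard: Pr\"ufer variables (see \cite{KLS}), the expansion of weakly random transfer matrices about a rotation (see \cite{KVV}), and the Fej\'er kernel proof of Kronecker's theorem due to Bohr and Jessen \cite{BJ}.

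\section{The Spacing Equations}\label{sec:spacing}

In this section we write the equations for the spacing errors and compare their solution with a truncated sum of undamped modes. Constants $C$, and those implied by $O$ and $\asymp$, depend only on $a$ and $b$. From Section \ref{sec:worst} on they may also depend on the law of $g_x$.

Define symmetric tridiagonal $N\times N$ matrices $H_x$ and $H_v$ by
\[
\ip{H_\eta f}{f}=\sum_{k=1}^N\frac{g_\eta^{(k)}}2(f_k-f_{k+1})^2,\qquad f_{N+1}=0,\qquad \eta=x,v.
\]
Subtracting consecutive equations in \eqref{eq:model} gives
\begin{equation}\label{eq:w}
\ddot w+H_v\dot w+H_xw=0,\qquad w(0)=0,\quad\dot w(0)=\delta_1,
\end{equation}
where $\delta_k$ is the $k$th coordinate vector. Both matrices are positive definite with norm at most $2b$, and $\frac abH_x\le H_v\le\frac baH_x$.

Let $\psi_j$ be real orthonormal eigenvectors of $H_x$ with eigenvalues $\omega_j^2$, where $0<\omega_1<\dots<\omega_N$. If all $g_x^{(k)}=2$ then $\omega_j=2\sin\frac{(2j-1)\pi}{4N+2}$. By the min-max principle we have, in general,
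\begin{equation}\label{eq:weyl}
\omega_j\asymp j/N .
\end{equation}
We write
\[
U_j(k,t)=\psi_j(1)\psi_j(k)\frac{\sin\omega_jt}{\omega_j},\qquad
c_{\min}=\min_k\big(g_x^{(k)}/2\big)^{1/2}.
\]

\begin{Proposition}\label{prop:band}
For every $k$, every $s>0$ and all $0<s_1\le s_2$,
\[
\sum_{\omega_j\le s}\psi_j(k)^2\le\frac{2s}{c_{\min}},\qquad
\sum_{s_1\le\omega_j\le s_2}\frac{\psi_j(k)^2}{\omega_j}\le\frac{2}{\pi c_{\min}}\Big(\log\frac{s_2}{s_1}+4\Big).
\]
\end{Proposition}
\begin{proof}
For a real vector $f$ we have
\[
f_k^2=\sum_{l\ge k}(f_l-f_{l+1})(f_l+f_{l+1})
\le\frac{2}{c_{\min}}\ip{H_xf}{f}^{1/2}\|f\|
\le\frac{\ip{(H_x+s^2)f}{f}}{c_{\min}s}.
\]
Take $f=(H_x+s^2)^{-1}\delta_k$ to get
\begin{equation}\label{eq:green}
\sum_j\frac{\psi_j(k)^2}{\omega_j^2+s^2}\le\frac1{c_{\min}s}.
\end{equation}
The first inequality follows. For $s_1\le\omega\le s_2$,
\[
\int_{s_1}^{s_2}\frac{ds}{\omega^2+s^2}\ge\frac{\pi}{2\omega}-\frac1{s_2}-\frac{s_1}{\omega^2}
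\ge\frac{\pi}{2\omega}-\frac{2s_2}{\omega^2+s_2^2}-\frac{2s_1}{\omega^2+s_1^2}.
\]
Put $\omega=\omega_j$, multiply by $\psi_j(k)^2$ and sum. Three applications of \eqref{eq:green} give the second inequality.
\end{proof}

\begin{Theorem}\label{thm:reduction}
Assume \eqref{eq:ab}. For all $N$, all $k$ and all $t>0$,
\[
\Big|w_k(t)-\sum_{\omega_j\le t^{-1/2}}U_j(k,t)\Big|\le C .
\]
\end{Theorem}
\begin{proof}
Let $y(t)=S(t)f$ solve the differential equation in \eqref{eq:w} with $y(0)=0$ and $\dot y(0)=f$, where $\|f\|=1$. The matrix $S(t)$ is symmetric, because its Laplace transform $(s^2+sH_v+H_x)^{-1}$ is. The energy $\|\dot y\|^2+\ip{H_xy}{y}$ has derivative $-2\ip{H_v\dot y}{\dot y}$. Hence
\begin{equation}\label{eq:energy}
\|\dot y\|\le1,\qquad\|\ddot y\|\le C,\qquad\int_0^\infty\ip{H_v\dot y}{\dot y}\,dt\le\frac12 .
\end{equation}
Since $\dot y$ solves the same equation, its energy $E_1=\|\ddot y\|^2+\ip{H_x\dot y}{\dot y}$ is non-increasing, and
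\[
\frac d{dt}\Big(\ip{\ddot y}{\dot y}+\frac12\ip{H_v\dot y}{\dot y}\Big)=\|\ddot y\|^2-\ip{H_x\dot y}{\dot y}.
\]
With \eqref{eq:energy} this gives $\int_0^\infty E_1\le C$, and so $E_1(t)\le C/t$. We have $H_xy=-\ddot y-H_v\dot y$ and $\|H_v\dot y\|^2\le C\ip{H_x\dot y}{\dot y}$. Therefore
\begin{equation}\label{eq:high}
\|H_xS(t)\|\le Ct^{-1/2}.
\end{equation}

Let $S_0(t)=H_x^{-1/2}\sin(tH_x^{1/2})$. Variation of constants gives $y(t)=S_0(t)f-\int_0^tS_0(t-s)H_v\dot y(s)\,ds$. We have $\|S_0H_v^{1/2}\|\le C$, since $H_v\le CH_x$. So \eqref{eq:energy} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:low}
\|S(t)-S_0(t)\|\le Ct^{1/2}.
\end{equation}

Let $P_0$ project onto the $\psi_j$ with $\omega_j\sqrt t\le1$. For $n\ge1$ let $P_n$ project onto those with $2^{n-1}<\omega_j\sqrt t\le2^n$. By Proposition \ref{prop:band}, $\|P_n\delta_k\|^2\le C2^nt^{-1/2}$. Write
\[
w_k(t)=\sum_{n,n'\ge0}\ip{P_n\delta_k}{S(t)P_{n'}\delta_1}.
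\]
By \eqref{eq:low}, the term $n=n'=0$ is within $C$ of $\ip{P_0\delta_k}{S_0(t)P_0\delta_1}$, which is the sum in the theorem. For the other terms, \eqref{eq:high} and the symmetry of $S$ give $\|P_nS(t)P_{n'}\|\le C4^{-\max(n,n')}t^{1/2}$. Such a term is at most $C2^{-\max(n,n')}$, and these bounds are summable.
\end{proof}

\begin{Remark}
The sum in Theorem \ref{thm:reduction} does not involve the damping weights. Changing them in any way within $[a,b]$ changes each $w_k(t)$ by at most a constant.
\end{Remark}

Proposition \ref{prop:band} and the Cauchy--Schwarz inequality allow us to lower the cutoff.

\begin{Corollary}\label{cor:cutoff}
If $0<\Omega\le t^{-1/2}$ then
\[
\Big|w_k(t)-\sum_{\omega_j\le\Omega}U_j(k,t)\Big|\le\frac2{\pi c_{\min}}\log\frac1{\Omega\sqrt t}+C .
\]
\end{Corollary}

At early times we can discard the agents that the signal has not reached.

\begin{Proposition}\label{prop:truncate}
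Let $w'$ be the spacing errors of the flock formed by the first $N'\le N$ agents, with $w_k'=0$ for $k>N'$. There is a constant $C_1\ge1$ such that $|w_k(t)-w_k'(t)|\le2$ for all $k$ whenever $C_1t\le N'$.
\end{Proposition}
\begin{proof}
The matrices of the shorter flock are the upper left corners of $H_x$ and $H_v$. These are tridiagonal, so the Taylor coefficients of $w$ and $w'$ at $t=0$ agree in degrees less than $N'$. Written in first order form, both systems have matrices of norm at most $C_0=1+4b$. The difference is therefore at most $2\sum_{n\ge N'}(C_0t)^n/n!\le2\exp(eC_0t-N')$.
\end{proof}

\section{Balanced Flocks}\label{sec:balanced}

We now estimate the low modes. Call $m_k=2/g_x^{(k)}$ the mass of agent $k$. For a parameter $\omega$ define
\begin{equation}\label{eq:rec}
u_0=0,\quad d_1=1,\qquad u_k=u_{k-1}+d_k,\qquad d_{k+1}=d_k-\omega^2m_ku_k .
\end{equation}
The last equation is obtained by adding the first $k$ rows of $H_xd=\omega^2d$. So the $\omega_j$ are the positive zeros of $d_{N+1}$, and at $\omega=\omega_j$,
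\begin{equation}\label{eq:weight}
\psi_j(1)\psi_j(k)=d_k\Big/\sum_{l=1}^Nd_l^2 .
\end{equation}

We compare the masses with a slowly varying profile. Let $n_0\ge n_1\ge\dots\ge n_N>0$ with $n_k^2\in[2/b,2/a]$, and put $\epsilon_k=\log(n_k/n_{k-1})$. The number $Z_k=d_{k+1}+i\omega n_ku_k$ is non-zero for $\omega\ge0$ and equals $1$ at $\omega=0$. Choose $\log Z_k$ to be continuous in $\omega$ and zero at $\omega=0$, and let $\theta_k=\Im\log Z_k$.

\begin{Proposition}\label{prop:prufer}
At $\omega=\omega_j$ we have $\theta_N=(j-\frac12)\pi$. Suppose also that $|\sum_{l=1}^k(m_l-n_l^2)|\le D$ for all $k$, and that $\omega=\omega_j$ and all $|\epsilon_l|$ are less than a small constant depending on $a,b$. Then for $0\le k\le N$,
\begin{equation}\label{eq:prufer}
\log Z_k=i\omega\sum_{l=1}^kn_l+\frac12\log\frac{n_k}{n_0}-\frac12\sum_{l=1}^k\epsilon_le^{-2i\theta_{l-1}}
+O\Big((1+D)N\omega^2+\sum_{l=1}^N\epsilon_l^2\Big).
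\end{equation}
\end{Proposition}
\begin{proof}
Induction in \eqref{eq:rec} gives
\[
u_N\partial_\omega d_{N+1}-d_{N+1}\partial_\omega u_N=-2\omega\sum_{l=1}^Nm_lu_l^2 .
\]
At a positive zero of $d_{N+1}$ it follows that $\partial_\omega\theta_N=-\partial_\omega d_{N+1}/(\omega n_Nu_N)>0$. Thus $\theta_N$ starts at $0$ and crosses the odd multiples of $\pi/2$ only upward. This proves the first statement.

Next, $Z_l-Z_{l-1}=-\omega^2m_lu_l+i\omega n_ld_l+i\omega(n_l-n_{l-1})u_{l-1}$. Substitute $d_l=|Z_{l-1}|\cos\theta_{l-1}$ and $\omega n_{l-1}u_{l-1}=|Z_{l-1}|\sin\theta_{l-1}$. We get
\[
\frac{Z_l}{Z_{l-1}}=1+i\omega n_l+\Big(i\epsilon_l-\omega\frac{m_l-n_l^2}{n_l}\Big)e^{-i\theta_{l-1}}\sin\theta_{l-1}+O(\omega^2+\epsilon_l^2).
\]
This ratio is near $1$ for all frequencies between $0$ and $\omega$. So $\log Z_l-\log Z_{l-1}$ is given by the same expression without the leading $1$. In particular $\theta_l-\theta_{l-1}=O(\omega+|\epsilon_l|)$. Since $\sum|\epsilon_l|\le C$, the sequence $n_l^{-1}e^{-i\theta_{l-1}}\sin\theta_{l-1}$ has total variation $O(1+N\omega)$.

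Now sum over $l\le k$. By summation by parts, the terms containing $m_l-n_l^2$ contribute $O(\omega D(1+N\omega))$, which is $O(DN\omega^2)$ by \eqref{eq:weyl}. For the terms containing $\epsilon_l$, use $ie^{-i\theta}\sin\theta=\frac12(1-e^{-2i\theta})$.
\end{proof}

From here on we write
\[
q_j=2j-1,\qquad\kappa_j=\frac{\pi q_j}{2N}.
\]
We shall use the identity $\sum_{k=1}^N\cos^2k\kappa_j=(N-1)/2$. We shall also use the classical fact that the partial sums of the square wave are bounded,
\begin{equation}\label{eq:square}
\sup_{J,\vartheta}\Big|\sum_{j=1}^J\frac{\sin q_j\vartheta}{q_j}\Big|<\infty .
\end{equation}

\begin{Theorem}\label{thm:upper}
Assume \eqref{eq:ab}. Let $\mu\in[2/b,2/a]$ and suppose $|\sum_{l=1}^k(m_l-\mu)|\le D$ for all $k\le N$. Then
\[
M\le\frac1{\pi c_{\min}}\log(1+D)+C .
\]
In particular $M\le\frac1{\pi c_{\min}}\log N+C$ for every flock.
\end{Theorem}
\begin{proof}
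For $t\le1$ we have $|w_k(t)|\le1$ by \eqref{eq:energy}. Fix $t\ge1$. Discarding agents at the tail preserves the hypothesis and does not decrease $c_{\min}$. By Proposition \ref{prop:truncate} we may therefore assume $N\le Ct$.

Take $n_k=n=\sqrt\mu$ for all $k$, and $\Omega=\eta\,(t(1+D))^{-1/2}$ with $\eta>0$ a small constant. If $\omega_j\le\Omega$, then $\rho_j=(1+D)N\omega_j^2$ is at most $C\eta^2$, and $\kappa_j=O(\rho_j)$. Proposition \ref{prop:prufer} gives
\[
n\omega_j=\kappa_j+O(\rho_j/N),\qquad d_k=\Re Z_{k-1}=\cos k\kappa_j+O(\rho_j).
\]
By \eqref{eq:weight}, and since $N\le Ct$,
\[
U_j(k,t)=\frac{4n}{\pi q_j}\cos(k\kappa_j)\sin(\kappa_jt/n)+O\Big(\frac{\rho_jt}{jN}\Big).
\]
Sum over $\omega_j\le\Omega$. The main terms have a bounded sum by \eqref{eq:square}. By \eqref{eq:weyl} the errors add up to $O((1+D)t\Omega^2)=O(1)$. Corollary \ref{cor:cutoff} now gives the first bound. For the second, take $D=2N/a$.
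\end{proof}

\begin{Corollary}\label{cor:best}
Any $N$ agents satisfying \eqref{eq:ab} can be ordered so that $M\le C$. Identical agents satisfy $M\le C$.
\end{Corollary}
\begin{proof}
Let $\mu=\Avg(m_k)$ and place the agents one at a time. If the sum of $m_l-\mu$ over the agents already placed is positive, take next an agent with mass at most $\mu$. Otherwise take one with mass at least $\mu$. Such an agent is available because the total sum is zero. Every partial sum then has modulus at most $2/a$, and Theorem \ref{thm:upper} applies.
\end{proof}

\section{The Worst Order}\label{sec:worst}

For the rest of the paper the $g_x^{(k)}$ are independent copies of a non-constant random variable $g_x\in[a,b]$, and $c_1,c_*$ are given by \eqref{eq:speeds}. We write $\bar m=\E m_k=c_1^{-2}$. The damping weights are arbitrary numbers in $[a,b]$, and all estimates are uniform in them.

In this section we show that the constant in Theorem \ref{thm:upper} is attained. We put heavy agents at the front and let their local average mass fall like a very small power of $k$. This shifts all the relevant frequencies by the same small amount. After many periods the shift has turned the sine series \eqref{eq:square} into a cosine series, whose partial sums are not bounded.

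\begin{Theorem}\label{thm:worst}
With these assumptions, almost surely and for both signs,
\[
\lim_{N\to\infty}\frac{\max M^\pm}{\log N}=\frac1{\pi c_*},
\]
where the maximum is over all orders of the first $N$ agents.
\end{Theorem}
\begin{proof}
The upper bound follows from Theorem \ref{thm:upper}, since $c_{\min}\ge c_*$. For the lower bound fix $n_0>0$ with $\bar m<n_0^2<c_*^{-2}$. Put
\[
L=\log N,\qquad \ell=\lfloor N/L\rfloor,\qquad \alpha=\frac1{2\lceil L^3\rceil}.
\]

\emph{The order.} Define the profile by
\[
\epsilon_k=-\alpha/k\quad(1\le k\le\ell),\qquad\epsilon_k=-\beta/\ell\quad(\ell<k\le2\ell),\qquad\epsilon_k=0\quad(k>2\ell).
\]
For fixed $\beta\ge0$ we have $N^{-1}\sum_{k=1}^Nn_k^2\to n_0^2e^{-2\beta}$. By the law of large numbers and continuity we can choose $\beta=\beta_N\to\frac12\log(n_0^2/\bar m)$ so that $\sum_{k=1}^Nn_k^2=\sum_{k=1}^Nm_k$. Then $n_N^2\to\bar m$.

A positive fraction of the agents have mass at least $n_0^2$, and a positive fraction have mass at most $n_N^2$. For large $N$ there are more than $2\ell$ of each kind. Fill the first $2\ell$ places, using an agent of the second kind when the running sum of $m_l-n_l^2$ is positive and one of the first kind otherwise. After that the profile is constant and the total sum is zero, so we can finish as in Corollary \ref{cor:best}. Proposition \ref{prop:prufer} applies to this order with $D=2/a$.

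\emph{The frequencies.} Let $\omega=\omega_j$ with
\begin{equation}\label{eq:range}
L^5\le j\le\sqrt N/L^2 .
\end{equation}
All estimates below are uniform in such $j$. The quantities $\omega$, $N\omega^2$, $1/(\omega\ell)$ and $\sum\epsilon_l^2$ are all $o(\alpha)$. The imaginary part of \eqref{eq:prufer} therefore reads
\[
\theta_k=\varphi_k+o(\alpha),\qquad\varphi_k=\omega\sum_{l=1}^kn_l+\frac12\sum_{l=1}^k\epsilon_l\sin2\theta_{l-1}.
\]
Since $\varphi_l-\varphi_{l-1}=\omega n_l+O(|\epsilon_l|)$, we have
\[
e^{-2i\varphi_{l-1}}=\frac{e^{-2i\varphi_{l-1}}-e^{-2i\varphi_l}}{2i\omega n_l}+O\Big(\omega+\frac{|\epsilon_l|}\omega\Big).
\]
Let $I$ be an interval contained in $[1,\ell]$ or in $(\ell,2\ell]$. Both $\epsilon_l$ and $1/n_l$ are monotone on $I$, so summation by parts gives
\begin{equation}\label{eq:osc}
\Big|\sum_{l\in I}\epsilon_le^{-2i\theta_{l-1}}\Big|\le\frac C\omega\Big(\max_{l\in I}|\epsilon_l|+\sum_{l\in I}\epsilon_l^2\Big)+o(\alpha).
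\end{equation}
For $I\subset(\ell,2\ell]$ this is $o(\alpha)$. For $I=(B/\omega,\ell]$, with $B\ge1$ fixed, it is at most $C\alpha/B+o(\alpha)$. For $l\le B/\omega$ we have $\theta_{l-1}=\omega n_0l+O(B\alpha L)$. As $\alpha L^2\to0$, it follows that
\[
\sum_{l\le B/\omega}\frac{\sin2\theta_{l-1}}l=\int_0^B\frac{\sin2n_0x}x\,dx+o(1).
\]
The integral tends to $\pi/2$ as $B\to\infty$. With $\tau=\sum_{l=1}^Nn_l\sim Nn_N$ we obtain $\theta_N=\omega\tau-\pi\alpha/4+o(\alpha)$, that is,
\begin{equation}\label{eq:shift}
\omega_j\tau=\frac{\pi q_j}2+\frac{\pi\alpha}4+o(\alpha).
\end{equation}

\emph{The amplitudes.} We have $\sum_{l\le\ell}|\epsilon_l|=o(1)$. So the real part of \eqref{eq:prufer}, with \eqref{eq:osc}, gives $|Z_k|^2=(1+o(1))n_k/n_0$. For $k\ge2\ell$ the phase $\varphi_k$ is affine in $k$ with slope $\omega n_N$. Since $\omega\to0$, $N\omega\to\infty$ and $\ell=o(N)$, we get $\sum_kd_k^2\sim Nn_N/(2n_0)$. By \eqref{eq:weight} and \eqref{eq:shift},
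\begin{equation}\label{eq:amp}
\frac{\psi_j(1)^2}{\omega_j}\sim\frac{2n_0}{\pi j}.
\end{equation}

\emph{The time.} Let $t=2\tau/\alpha\asymp NL^3$. Since $1/\alpha$ is an even integer, \eqref{eq:shift} gives $\sin\omega_jt\to1$ and $\sin3\omega_jt\to-1$. By Proposition \ref{prop:band} and \eqref{eq:weyl}, the terms of Theorem \ref{thm:reduction} outside the range \eqref{eq:range} contribute $O(\log L)$ at both times. Summing \eqref{eq:amp} over that range gives
\[
w_1(t)\sim\frac{n_0}\pi\log N,\qquad w_1(3t)\sim-\frac{n_0}\pi\log N .
\]
Finally let $n_0$ increase to $1/c_*$ along a sequence.
\end{proof}

\section{Mode Expansion for Random Flocks}\label{sec:modes}

We now leave the agents in the order drawn. Then $D$ is of order $\sqrt N$, so Theorem \ref{thm:upper} gives only $O(\log N)$. To do better we need the first order correction to each frequency.

Let $x_k=m_k/\bar m-1$. These variables are independent, bounded and centered, with variance $\sigma^2>0$. For $N\ge2$ and $j\le\sqrt N$ put
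\[
\xi_j=\frac1\sigma\sqrt{\frac2N}\sum_{l=1}^Nx_l\cos2l\kappa_j .
\]
The vectors $(\sqrt{2/N}\cos2l\kappa_j)_{l=1}^N$ are orthonormal, so the $\xi_j$ are uncorrelated with variance $1$. Define
\begin{equation}\label{eq:thetalambda}
\vartheta(t)=\frac{\pi c_1t}{2N}\Big(1-\frac1{2N}\sum_{l=1}^Nx_l\Big),\qquad
\lambda(t)=\frac{\pi c_1t}{2N}\,\frac\sigma{\sqrt{8N}}.
\end{equation}

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Let $X_l$ be martingale differences, scalar or $2\times2$ matrix valued, and let $p\ge2$. The Burkholder--Davis--Gundy and Minkowski inequalities give
\begin{equation}\label{eq:bdg}
\Big\|\max_{k\le n}\Big|\sum_{l\le k}X_l\Big|\Big\|_p^2\le C_p\sum_{l\le n}\|X_l\|_p^2 .
\end{equation}
In particular $\|\xi_j\|_p\le C_p$.

Let $Y_j(k,t)$ be the sum of $U_i(k,t)$ over all $i$ for which $\omega_i/c_1$ lies in the cell $((j-1)\pi/N,\,j\pi/N]$. The center of this cell is $\kappa_j$.

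\begin{Proposition}\label{prop:cell}
For $1\le j\le\sqrt N$, $T>0$ and $p\ge2$,
\[
\Big\|\sup_{k,\ t\le 2T}\Big|Y_j(k,t)-\frac4{\pi c_1q_j}\cos(k\kappa_j)\sin q_j\big(\vartheta(t)+\lambda(t)\xi_j\big)\Big|\Big\|_p
\le C_p\Big(\frac1{\sqrt N}+\frac{Tj}{N^2}\Big).
\]
\end{Proposition}
\begin{proof}
Put $\omega=c_1\kappa$. By \eqref{eq:rec}, the vector $(d_{k+1},\kappa u_k)^T$ is the first column of $\Phi_k=\MT_k\cdots\MT_1$, where
\[
\MT_k=\begin{pmatrix}1&-\kappa(1+x_k)\\0&1\end{pmatrix}\begin{pmatrix}1&0\\\kappa&1\end{pmatrix}
=\MR(\kappa)-\kappa x_k\ME+O(|\kappa|^2),
\]
\[
\MR(\kappa)=\begin{pmatrix}\cos\kappa&-\sin\kappa\\\sin\kappa&\cos\kappa\end{pmatrix},\qquad
\ME=\begin{pmatrix}0&1\\0&0\end{pmatrix}.
\]
Fix a complex $\kappa$ with $|\kappa-\kappa_j|\le2\pi/N$. Then $|\kappa|\le Cj/N$ and $N|\kappa|^2\le C$, and the matrices $\MR(\pm k\kappa)$, $k\le N$, are bounded. Put $\Psi_k=\MR(-k\kappa)\Phi_k$ and $\ME_l=\MR(-l\kappa)\ME\MR(l\kappa)$. Then
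\begin{equation}\label{eq:volterra}
\Psi_k-I=-\kappa\sum_{l\le k}x_l\ME_l\Psi_{l-1}+O\Big(|\kappa|^2\sum_{l\le k}|\Psi_{l-1}|\Big).
\end{equation}
The first sum is a martingale. By \eqref{eq:bdg}, the numbers $y_n=\|\max_{k\le n}|\Psi_k-I|\|_p$ satisfy $y_n^2\le C_p|\kappa|^2\sum_{l<n}(1+y_l^2)$. Gronwall's inequality gives $y_N\le C_pj/\sqrt N$. Define
\[
\varepsilon=\frac j{\sqrt N}+\sup_{|\kappa-\kappa_j|\le\pi/N}\ \max_{k\le N}|\Phi_k(\kappa)-\MR(k\kappa)| .
\]
The $p$th power of the inner maximum is subharmonic in $\kappa$. Its supremum on this disc is thus at most four times its mean on the disc of twice the radius. Therefore
\begin{equation}\label{eq:eps}
\|\varepsilon\|_p\le C_p\,j/\sqrt N\quad\text{for every }p\ge2.
\end{equation}

Let $f(\kappa)=d_{N+1}-\cos N\kappa$. At $\kappa=\kappa_j$, replace $\Psi_{l-1}$ by $I$ in the martingale in \eqref{eq:volterra} and estimate the difference by \eqref{eq:bdg}. The upper left entry of $\MR(N\kappa_j)\ME_l$ is $\cos((N-l)\kappa_j)\sin l\kappa_j=\sin(N\kappa_j)\sin^2l\kappa_j$. We get
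\begin{equation}\label{eq:born}
f(\kappa_j)=-\kappa_j\sin(N\kappa_j)\sum_{l=1}^Nx_l\sin^2l\kappa_j+\rho,\qquad\|\rho\|_p\le C_p\,j^2/N .
\end{equation}

Suppose first that $\varepsilon$ is less than a small constant. Apply Rouch\'e's theorem on the circle $|\kappa-\kappa_j|=\pi/(2N)$. It shows that $d_{N+1}$ has exactly one zero $\kappa_j+\zeta$ in the closed disc. This zero is real, by symmetry, and it satisfies $\sin N\zeta=\sin(N\kappa_j)f(\kappa_j+\zeta)$. So $N\zeta=O(\varepsilon)$, and Cauchy's estimate gives $f(\kappa_j+\zeta)=f(\kappa_j)+O(\varepsilon^2)$. By \eqref{eq:born},
\[
\kappa_j+\zeta=\kappa_j\Big(1-\frac1N\sum_{l=1}^Nx_l\sin^2l\kappa_j\Big)+O\Big(\frac{|\rho|+\varepsilon^2}N\Big).
\]
The main term, multiplied by $c_1t$, is $q_j(\vartheta(t)+\lambda(t)\xi_j)$. At this zero we also have $d_k=\cos k\kappa_j+O(\varepsilon)$. By \eqref{eq:weight}, the difference in the proposition is at most
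\begin{equation}\label{eq:good}
\frac Cj\Big(\varepsilon+\frac TN\big(|\rho|+\varepsilon^2\big)\Big).
\end{equation}

In the other case $\varepsilon$ is bounded below, and $|\Phi_k|\le C\varepsilon$ on the disc of radius $\pi/N$. Since $\det\Phi_k=1$, its first column has length at least $1/(C\varepsilon)$. At a zero of $d_{N+1}$, summation by parts in \eqref{eq:rec} gives $\sum_{k=1}^Nd_k^2=\omega^2\sum_{k=1}^Nm_ku_k^2$. So each eigenvector $d$ belonging to the cell has $\|d\|\ge\sqrt N/(C\varepsilon)$. By \eqref{eq:weight} and \eqref{eq:weyl} it contributes at most $C\varepsilon^3/j$ to $Y_j$.

Eigenvectors at distinct points $\kappa,\kappa'$ of the cell are orthogonal. With Cauchy's estimate this gives
\[
\sqrt N/(C\varepsilon)\le\|d(\kappa)-d(\kappa')\|\le C\varepsilon N^{3/2}|\kappa-\kappa'| .
\]
Hence the cell contains at most $C\varepsilon^2$ such points. In this case the difference in the proposition is at most $C\varepsilon^5/j$. Add this to \eqref{eq:good} and use \eqref{eq:eps}, \eqref{eq:born} and $j\le\sqrt N$.
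\end{proof}

The sum of the main terms can be expressed through
\[
F_J(\vartheta,\lambda)=\sum_{j=1}^J\frac{\sin q_j(\vartheta+\lambda\xi_j)}{q_j}.
\]

\begin{Corollary}\label{cor:approx}
Let $N\le3C_1T$, and let $A$ exceed a large constant. Let $J$ be the largest of $0,1,2,4,8,\dots$ that is at most $N/(A\sqrt T)$. Then $J\le\sqrt N$ and $\lambda(2T)J^2\le\sqrt N$. There is a random variable $\mathcal E$ with $\|\mathcal E\|_p\le C_p/A$ for all $p\ge2$ such that, for all $k$ and all $t\in[T,2T]$,
\[
\Big|w_k(t)-\frac2{\pi c_1}\sum_\pm F_J\Big(\vartheta(t)\pm\frac{\pi k}{2N},\lambda(t)\Big)\Big|\le C\log A+\mathcal E .
\]
\end{Corollary}
\begin{proof}
We have $J\le C\sqrt N/A$ and $TJ^2\le N^2/A^2$, which give the first two inequalities. Apply Corollary \ref{cor:cutoff} with $\Omega=\pi c_1J/N$, or with $\Omega=\min(\omega_1/2,t^{-1/2})$ if $J=0$. It shows that $w_k=\sum_{j\le J}Y_j+O(\log A)$. The bounds of Proposition \ref{prop:cell} add up to $C_p(J/\sqrt N+TJ^2/N^2)\le C_p/A$.
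\end{proof}

\section{The Random Order}\label{sec:random}

It remains to find the size of $F_J$. Fix $0<\gamma<1/4$ and let $L=\log N$. Let $J_0$ be the power of two in $[L^{1+\gamma},2L^{1+\gamma})$, and let $J_1=\lfloor L^{1-\gamma}\rfloor$. In this section $N$ is large depending on $\gamma$, and the constants $C$ do not depend on $\gamma$.

We show first that the modes beyond $J_0$ do not come into phase before they are damped.

\begin{Proposition}\label{prop:tail}
Let $\mathcal G$ be the supremum of $|F_J(\vartheta,\lambda)-F_{J_0}(\vartheta,\lambda)|$ over all real $\vartheta$, all powers of two $J\in[J_0,\sqrt N]$, and all $0\le\lambda\le\sqrt N/J^2$. Then $\E\mathcal G\le C$.
\end{Proposition}
\begin{proof}
We begin with a comparison to Gaussian variables. For real $a_j$ write $\sum_ja_j\xi_j=\sum_lb_lx_l/\sigma$. Then
\begin{equation}\label{eq:b}
\sum_lb_l^2=V:=\sum_ja_j^2,\qquad\max_l|b_l|\le\beta:=\sqrt{2/N}\sum_j|a_j| .
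\end{equation}
For small $s$ we have $\log\E e^{isx_l/\sigma}=-s^2/2+O(|s|^3)$. So if $\beta$ is less than a small constant,
\begin{equation}\label{eq:char}
\Big|\E\exp\Big(i\sum_ja_j\xi_j\Big)-e^{-V/2}\Big|\le C\beta Ve^{-V/4}.
\end{equation}

By \eqref{eq:square} and summation by parts, the sums of $q_j^{-1}e^{-q_j^2\lambda^2/2}\sin q_j\vartheta$ over intervals of $j$ are uniformly bounded. We may therefore subtract these terms from those of $F_J-F_{J_0}$.

Split the indices into bands $Q<j\le2Q$, where $Q$ is a power of two with $J_0\le Q\le\sqrt N/2$. Let $h_1$ be the power of two in $[L^3,2L^3)$, and split each band into blocks of length $h=\min(Q,h_1)$. For a block $j_0<j\le j_0+h$ put $\Lambda=Q\lambda$ and
\[
f(\vartheta,\Lambda)=\frac1h\sum_{j=j_0+1}^{j_0+h}\frac Q{q_j}\,e^{2i(j-j_0)\vartheta}\Big(e^{iq_j\lambda\xi_j}-e^{-q_j^2\lambda^2/2}\Big),
\qquad0\le\Lambda\le\frac{\sqrt N}Q .
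\]
Then $|f|\le1$, and the contribution of a band is at most the average of $|f|$ over its blocks. It is enough to prove
\begin{equation}\label{eq:block}
\E\sup_{\vartheta,\Lambda}|f|\le C\sqrt{L/h},
\end{equation}
because the sum of $\sqrt{L/Q}+1/L$ over the bands is bounded.

Fix $\vartheta$ and $\Lambda$, and let $p=\lceil\log(h+\Lambda)\rceil\le L$. Expand $|f|^{2p}$. It is a combination of the functions $\exp(i\lambda\sum_j\nu_jq_j\xi_j)$ with integers $\nu_j$ and $\sum|\nu_j|\le2p$, and the moduli of the coefficients add up to at most $1$. For each of these functions $\beta\le Cp\Lambda/\sqrt N\le CL^{-\gamma}$, and either $V=0$ or $V\ge\Lambda^2$. By \eqref{eq:char}, replacing the $\xi_j$ by independent standard Gaussians changes $\E|f|^{2p}$ by at most $CpN^{-1/2}e^{-\Lambda}$. After this replacement $f$ is an average of $h$ independent, centered, bounded variables. Hoeffding's inequality then gives
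\[
\E|f|^{2p}\le(Cp/h)^p+CpN^{-1/2}e^{-\Lambda}.
\]
With $B$ a large constant, Markov's inequality and $h\le e^p$ give
\[
\mathbb P\big(|f|>B\sqrt{L/h}\big)\le e^{-10p}\big(1+CpN^{-1/2}e^{p^2+10p-\Lambda}\big)\le2(h+\Lambda)^{-10}.
\]
For the last step there are two cases. If $\Lambda\le h$ then $p=O(\log L)$, so $pe^{p^2+10p}=N^{o(1)}$. If $\Lambda>h$ then $p\le2+\log\Lambda$, so $pe^{p^2+10p-\Lambda}$ is bounded.

Sum these probabilities over the grid $\vartheta\in h^{-2}\Z\cap[0,2\pi]$, $\Lambda\in h^{-1}\Z\cap[0,\sqrt N/Q]$. The result is $O(h^{-6})$. We also have $|\partial_\vartheta f|\le2h$ and $|\partial_\Lambda f|\le h^{-1}\sum_j(1+|\xi_j|)$. Passing from the grid to all points therefore costs $O(1/h)$ in expectation. This proves \eqref{eq:block}.
\end{proof}

Next we show that the first $J_1$ modes do come into phase.

\begin{Proposition}\label{prop:align}
Let $I$ be a non-random interval of length $\asymp N^{1/4}$. With probability tending to $1$ there is a $\lambda\in I$ with $F_{J_1}(0,\lambda)\ge(\frac12-\gamma)\log J_1$.
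\end{Proposition}
\begin{proof}
Fix an integer $r\ge1/\gamma$. Let $\nu\in\Z^{J_1}$ be non-zero with all $|\nu_j|\le r$, and put $a_j=\nu_jq_j$. In \eqref{eq:b} we have $V\ge1$ and $\beta\le\sqrt{2J_1V/N}$. By the Berry--Esseen theorem, the distribution function of $V^{-1/2}\sum a_j\xi_j$ is within $C\sqrt{J_1/N}$ of the standard Gaussian one. Hence $|\sum a_j\xi_j|\le N^{-1/8}$ has probability $O(N^{-1/8})$. There are at most $(2r+1)^{J_1}=N^{o(1)}$ such vectors. So, with probability tending to $1$, the mean of $\exp(i\lambda\sum\nu_jq_j\xi_j)$ over $\lambda\in I$ is $O(N^{-1/8})$ for all of them.

On this event we argue as in \cite{BJ}. Consider the product of Fej\'er kernels
\[
\Pi(\lambda)=\prod_{j=1}^{J_1}\ \sum_{|\nu|<r}\Big(1-\frac{|\nu|}r\Big)e^{i\nu(q_j\lambda\xi_j-\pi/2)}\ \ge0 .
\]
Expanding the product, we see that the mean of $\Pi$ over $I$ is $1+o(1)$. The mean of $\Pi(\lambda)\sin(q_j\lambda\xi_j)$ is $1-1/r+o(1)$, uniformly in $j\le J_1$. The mean of $F_{J_1}(0,\lambda)$ with respect to the weight $\Pi$ is thus at least $(1-2\gamma)\sum_{j\le J_1}1/q_j$, and the last sum is at least $\frac12\log J_1$.
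\end{proof}

\begin{Theorem}\label{thm:random}
Let the $g_x^{(k)}$ be independent copies of a non-constant random variable in $[a,b]$, and let the $g_v^{(k)}\in[a,b]$ be arbitrary. Then, for both signs,
\[
\frac{M^\pm}{\log\log N}\longrightarrow\frac2{\pi c_1}\qquad\text{in probability as }N\to\infty.
\]
The same limit holds if the supremum defining $M^\pm$ is restricted to $k=1$ and $N^{7/4}\le t\le2N^{7/4}$.
\end{Theorem}
\begin{proof}
Take $A=L^\gamma$. If $\|X\|_p\le C_p/A$ for every $p$, then Markov's inequality with $p=3/\gamma$ gives $\mathbb P(|X|>1)\le L^{-2}$ for large $N$. So any $O(L)$ such variables are all at most $1$ in modulus, with probability tending to $1$.

\emph{The upper bound.} For $t\le1$ use \eqref{eq:energy}. For $t\ge N^2$, Theorem \ref{thm:reduction}, Proposition \ref{prop:band} and \eqref{eq:weyl} give $|w_k(t)|\le C$. Cover the remaining times by $O(L)$ intervals $[T,2T]$ with $T\ge1$, and put $N'=\lceil2C_1T\rceil$.

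If $N'\ge N$, apply Corollary \ref{cor:approx}. In the range that occurs there,
\[
|F_J|\le\sum_{j\le J_0}\frac1{q_j}+\mathcal G\le\frac{1+\gamma}2\log L+C+\mathcal G .
\]

If $N'<N$, use Proposition \ref{prop:truncate} and apply Corollary \ref{cor:approx} to the first $N'$ agents, with the same $A$. For that flock $\lambda(2T)\le C/\sqrt{N'}$ and $J\le C\sqrt{N'}/A$. By \eqref{eq:square},
\[
|F_J|\le C+\lambda(2T)\sum_{j\le J}|\xi_j|,
\]
and the last term has $L^p$ norm at most $C_p/A$.

We conclude that, with probability tending to $1$,
\[
M\le\Big(\frac2{\pi c_1}+C\gamma\Big)\log L+C+C\mathcal G .
\]
By Proposition \ref{prop:tail}, $\mathcal G/\log L\to0$ in probability.

\emph{The lower bound.} Let $T=N^{7/4}$. In Corollary \ref{cor:approx} we then have $J\asymp N^{1/8}/A\ge J_0$. Apply Proposition \ref{prop:align} to $I=[\lambda(T),\lambda(3T/2)]$, and let $t_0$ be the time that corresponds to the value of $\lambda$ it provides.

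With probability tending to $1$ we have $|\sum x_l|\le N$. Then, by \eqref{eq:thetalambda}, there are times $t_\pm\in[t_0,t_0+CN]$ with $\vartheta(t_+)\in2\pi\Z$ and $\vartheta(t_-)\in\pi+2\pi\Z$. At these times $\lambda$ differs from $\lambda(t_0)$ by $O(N^{-1/2})$. This change, together with a shift of $\vartheta$ by $\pm\pi/(2N)$, alters $F_{J_1}$ by at most $CN^{-1/2}\sum_{j\le J_1}(1+|\xi_j|)$, which tends to $0$ in probability.

Since every $q_j$ is odd, $F_{J_1}(\pi,\lambda)=-F_{J_1}(0,\lambda)$. We also have $|F_J-F_{J_1}|\le\gamma\log L+C+\mathcal G$. Corollary \ref{cor:approx} with $k=1$ now gives, with probability tending to $1$,
\[
\pm w_1(t_\pm)\ge\Big(\frac2{\pi c_1}-C\gamma\Big)\log L .
\]
As $\gamma$ is arbitrary, the theorem follows.
\end{proof}

\section{The Truck Convoy}\label{sec:trucks}

We close by reading the results in terms of a convoy that obeys \eqref{eq:model} and \eqref{eq:ab}. Let $\Delta$ be the desired gap between trucks, and let the leader increase its speed by $v_0>0$. By linearity the gaps are $\Delta+v_0w_k(t)$. If $v_0M^->\Delta$, two trucks collide. If the leader slows down instead, $M^+$ takes the place of $M^-$.

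Fix any $\Delta$ and $v_0$, and any non-constant distribution of position weights, however narrow. By Theorem \ref{thm:random}, the probability of a collision in a randomly ordered convoy tends to $1$ with its length. The same trucks are safe at every length if they are ordered by the rule in Corollary \ref{cor:best} and $\Delta>Cv_0$. This rule uses only the position weights. By superposition, the guarantee extends to every maneuver in which the velocity of the leader has total variation at most $v_0$.

The two growth laws are asymptotic, and they are slow. At $N=1000$ the numbers $\frac2\pi\log\log N$ and $\frac1\pi\log N$ are about $1.2$ and $2.2$, so the lower order terms cannot be ignored for a convoy of realistic size. We have not computed them. We have also not determined the growth of $M$ for the linear ramp of weights simulated in \cite{LV}, for which we obtain only the upper bound of Theorem \ref{thm:upper}.

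\end{document}
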